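# The Price of a Harm Penalty: Minimax Regret for Generalized Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In dose finding and content recommendation, the most beneficial action may also be too harmful. A recent paper models benefit and harm by two varying coefficient generalized linear models and charges a penalty $\lambda$ per unit of mean harm above a threshold. It states a regret bound of order $(\sqrt{d_2}+\lambda\sqrt{d_1})\sqrt{T\log T}$, where $d_1$ and $d_2$ are the harm and reward feature dimensions. We determine the minimax regret of this model for long horizons. (i) We give a policy whose regret after initialization is $\mathcal O(\sqrt{d_2T}+\Lambda\sqrt{d_1T})$, with an absolute constant. The effective penalty $\Lambda$ never exceeds $\lambda$, and it is $\mathcal O(\sqrt{\log(e+\lambda)})$ when harm varies with the dose and the doses are finely spaced. (ii) We prove a lower bound that matches simultaneously in the horizon, both dimensions, the penalty, the number of arms and the distribution of harm slopes. We also show that the original $\epsilon_t$-greedy policy does not satisfy the bound stated for it.

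## 1 Introduction

In a contextual multi-armed bandit, a learner repeatedly sees a context, chooses an arm and observes the outcome of that choice. In a clinical trial the context describes a patient, the arm is a dose, and the outcome has two parts, efficacy and toxicity.

The paper *Maximizing Benefits under Harm Constraints: A Generalized Linear Contextual Bandit Approach*, cited here as [MBHC], scores a dose by its mean reward minus $\lambda$ times its excess mean harm. A large $\lambda$ approximates a hard safety constraint. However, the main theorem of [MBHC] grows linearly in $\lambda$, so it says least when safety matters most.

We find the correct dependence. Suppose there are $K$ equally spaced doses, harm changes with the dose at rate at least $s$, and reward changes at rate at most one. For logistic responses and long enough horizons, the minimax expected regret is of order

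$$\sqrt{d_2T}+\min\left\{\lambda\sqrt{d_1T},\ \ \frac TK+\frac1s\sqrt{d_1T\log(e+\lambda s)}\right\}.\tag{1}$$

No logarithms are hidden. On a fine grid with constant $s$, the factor $\lambda\sqrt{\log T}$ becomes $\sqrt{\log(e+\lambda)}$. On a coarse grid, linear dependence on $\lambda$ is unavoidable. Our upper bound covers general links and needs no slope assumption, since the policy finds the contexts where a slope can be exploited.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the policy and both bounds, Section 5 gives examples, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Related Work

**1) Generalized linear bandits:** For a single response, Li et al. (2017) proved directional error bounds for the maximum likelihood estimator and $\tilde{\mathcal O}(\sqrt{dT})$ regret with finitely many arms. Bae & Lee (2026) obtain this rate for logistic bandits without context diversity. Weighting features by the estimated link derivative after a warm-up, as we do, appears in Jun et al. (2021) and Sawarni et al. (2024).

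**2) Large action sets and logarithm-free rates:** Zhu et al. (2022) use the barycentric spanners of Awerbuch & Kleinberg (2008) separately at each context. Qin & Zhang (2026) treat per-context generalized linear rewards through offline regression. Extending such analyses through the Lipschitz constant of the penalty would multiply the harm error by $\lambda$. Lowering the confidence level in later phases goes back to Audibert & Bubeck (2009) and Auer & Ortner (2010). Wang (2026) uses it to obtain $\mathcal O(d\sqrt T)$ regret for a fixed linear action set.

**3) Safety-constrained bandits:** Pacchiano et al. (2024) and Hutchinson et al. (2024) study hard linear constraints with a known safe action. The latter is closest to our method: it chooses a promising action and scales it back until it is safe. Gangrade et al. (2024) allow $\tilde{\mathcal O}(\sqrt T)$ cumulative violation, which in our objective would be multiplied by $\lambda$. Pandit et al. (2026) constrain the mean cost of a randomized action, and Dragazis & Pacchiano (2026) constrain realized costs under a known dose-response curve. We also borrow exact penalization (Zangwill, 1967) and dosing by a conservative quantile (Babb et al., 1998).

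Table 1: Leading regret terms. Here $\varsigma$ is the safety margin of a known action.

| Work | Setting | Regret |
|---|---|---|
| [MBHC], as stated | Section 3 | $(\sqrt{d_2}+\lambda\sqrt{d_1})\sqrt{T\log T}$, times link curvature ratios |
| Hutchinson et al., ROFUL | linear, hard constraint, star-convex sets | $\varsigma^{-1}d\sqrt T\log T$ |
| Hutchinson et al., Safe-PE | as above, finitely many fixed rays | $\tilde{\mathcal O}(\varsigma^{-2}\sqrt{dT})$ |
| **This paper** | Section 3 | $(\sqrt{d_2}+\Lambda\sqrt{d_1})\sqrt T$, with a matching lower bound |

To our knowledge, no earlier result determines how the penalized regret depends on $\lambda$ and $K$.

## 3 System Model and Problem Formulation

We use the model of [MBHC], with the dose scale normalized so that the arms are $\mathcal U=\{0=u_1<\dots<u_K=1\}$. Let $\rho=\max_k(u_{k+1}-u_k)$.

In round $t$, a context $X_t$ is drawn from a fixed unknown distribution, independently of the past. The learner chooses $U_t\in\mathcal U$ and observes a harm $Y_t\in[0,1]$ and a reward $Z_t\in[0,1]$. Their conditional law depends only on $(X_t,U_t)$. Their means are $p(X_t,U_t)$ and $q(X_t,U_t)$, and their noises are sub-Gaussian with parameters $\sigma_y,\sigma_z>0$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

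**1) Best arm and regret:** Fix a threshold $\theta\in[0,1]$ and a penalty $\lambda>0$. For any $\mu\ge0$ write

$$f_\mu(x,u)=q(x,u)-\mu\,(p(x,u)-\theta)_+,\qquad \mathrm{gap}_\mu(x,u)=\max_{v\in\mathcal U}f_\mu(x,v)-f_\mu(x,u).$$

The regret is $R_T=\sum_{t\le T}\mathrm{gap}_\lambda(X_t,U_t)$. Each term lies in $[0,1+\lambda]$.

**2) Varying coefficient models:** For known maps $\Phi(x)\in\mathbb R^{d_1}$ and $\Psi(x)\in\mathbb R^{d_2}$, set

$$W(x,u)=(1,u)\otimes\Phi(x),\qquad V(x,u)=(1,u,u^2)\otimes\Psi(x).$$

The indices are $\zeta=W^\top\beta$ and $\xi=V^\top\gamma$, with $\beta,\gamma$ unknown. The means are $p=g(\zeta)$ and $q=h(\xi)$, for known nondecreasing $g,h$. These formulas define $p$ and $q$ for all $u\in[0,1]$. Let $d=2d_1+3d_2$. For known constants $0<\kappa\le1\le M$ and $\phi>0$, we assume:

- **A1:** $g'(W^\top\beta')\ge\kappa$ and $h'(V^\top\gamma')\ge\kappa$ at all contexts and arms whenever $\|\beta'-\beta\|,\|\gamma'-\gamma\|\le1$.
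- **A2:** $g,h$ are twice differentiable, and $|g'|,|g''|,|h'|,|h''|,|\partial_u\zeta|,|\partial_u\xi|\le M$.
- **A3:** $\|W\|,\|V\|\le1$.
- **A4:** $\mathbb E[WW^\top],\mathbb E[VV^\top]\succeq\phi I$ when the dose is drawn from a known distribution $\nu$, independently of the context.

For uniform $\nu$ these are the assumptions of [MBHC], with i.i.d. contexts made explicit and $M$ enlarged to bound the two dose derivatives. The enlargement excludes no instance, because these derivatives are at most $\|\beta\|$ and $2\|\gamma\|$. The constants $\kappa,M,\phi$ will affect only the initialization term.

**3) Effective penalty:** Define

$$s(x)=\min_{u\in[0,1]}|\partial_up(x,u)|,\qquad L(x)=\max\Big\{1,\max_{u\in[0,1]}|\partial_uq(x,u)|\Big\},\qquad r=\sigma_y\sqrt{d_1/T}.$$

The learner chooses a resolution $s_0\in(0,1]$, which places no condition on the instance. Using the first case that applies, let

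$$\lambda_{\rm eff}(x)=\begin{cases}0,&\max_{u\in\mathcal U}p(x,u)\le\theta-s_0,\\[2pt] \min\Big\{\lambda,\ \frac{L(x)}{s(x)}\sqrt{\log\big(e+\frac{\lambda s(x)}{L(x)}\big)}+\frac{L(x)\rho}{r}\Big\},&s(x)\ge s_0,\\[2pt] \lambda,&\text{otherwise}.\end{cases}$$

The *effective penalty* is $\Lambda=(\mathbb E\,\lambda_{\rm eff}(X)^2)^{1/2}$. It is at most $\lambda$ on every instance.

## 4 Policy Design and Main Results

The policy compares doses under a working penalty $\mu(x)\le\lambda$. It then retreats from each candidate dose far enough that the full penalty is rarely charged. For $\delta\in(0,1/3]$, set

$$\ell=\log\frac{3d(1+\lambda)T^2}{\delta},\qquad \eta=\min\Big\{\frac{\kappa}{2M\sqrt d},\ \frac{\min(\sigma_y,\sigma_z)}{M\sqrt\ell},\ \frac{s_0}{4\cdot10^4M^2\ell}\Big\},$$

$$\tau=\Big\lceil\frac{65\max(\sigma_y,\sigma_z)^2(d+\ell)}{\kappa^2\eta^2\phi}\Big\rceil .$$

For fixed $\kappa,M,\sigma_y,\sigma_z$, we have $\tau=\mathcal O\big((d+\ell)(d+\ell^2/s_0^2)/\phi\big)$. For fixed $s_0$ this is $d^2/\phi$ up to logarithms, a term also present in the initialization of [MBHC].

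**1) Working penalty:** The first $\tau$ doses are drawn from $\nu$. Let $\bar\beta$ minimize $\sum_{t\le\tau}\big(\int_0^{W_t^\top\beta'}g-Y_tW_t^\top\beta'\big)$, where $W_t=W(X_t,U_t)$, and define $\bar\gamma$ likewise. Use zero if there is no minimizer. Let $\bar p,\bar q$ be the fitted means, and put

$$\hat s(x)=\tfrac12\min_{u\in[0,1]}|\partial_u\bar p|,\qquad \hat L(x)=2\max\Big\{1,\max_{u\in[0,1]}|\partial_u\bar q|\Big\}.$$

Each context receives the first type that applies:

| Type | Condition | $\mu(x)$ | $\chi(x)$ | $J(x)$ |
|---|---|---|---|---|
| harmless | $\max_{\mathcal U}\bar p\le\theta-s_0/2$ | $0$ | $1$ | $0$ |
| steep | $\hat s\ge s_0/4$, $\ 2\hat L/\hat s\le\lambda$, $\ \hat L\rho\le\lambda r$ | $2\hat L/\hat s$ | $\sqrt{\log(e\lambda/\mu)}$ | $\hat L\rho$ |
| plain | otherwise | $\lambda$ | $1$ | $0$ |

The factor $\chi$ inflates the harm confidence width, and $J$ bounds the reward lost by rounding to the grid.

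**2) Estimation:** Epoch $m=1,2,\dots$ has $n_m=2^{m-1}$ rounds, and the last is cut off at time $T$. Write $\bar\zeta=W^\top\bar\beta$ and $\tilde W=g'(\bar\zeta)W$. We continue the link linearly outside a small interval:

$$p_{\beta'}(x,u)=g(\zeta_c)+g'(\bar\zeta)(W^\top\beta'-\zeta_c),$$

where $\zeta_c$ is the point of $[\bar\zeta-\eta,\bar\zeta+\eta]$ nearest to $W^\top\beta'$. With sums over epoch $m-1$, empty when $m=1$, define $\hat\beta_m$ and $G_m$ by

$$\frac{\hat\beta_m-\bar\beta}{\eta^2}=\frac1{\sigma_y^2}\sum_t\tilde W_t\big(Y_t-p_{\hat\beta_m}(X_t,U_t)\big),\qquad G_m=\frac I{\eta^2}+\frac1{\sigma_y^2}\sum_t\tilde W_t\tilde W_t^\top.\tag{2}$$

The first equation is the stationarity condition of a strongly convex function, so it has a unique solution. Put $\hat p_m=p_{\hat\beta_m}$. Define $\tilde V$, $\hat q_m$ and the matrix $H_m$ from the rewards in the same way.

**3) Elimination and retreat:** Fix $x$ and omit it from the notation. Start from $\mathcal A_0=\mathcal U$, and let

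$$a_m=13\max_{v\in\mathcal A_{m-1}}\|\tilde W(v)\|_{G_m^{-1}},\qquad b_m=13\max_{v\in\mathcal A_{m-1}}\|\tilde V(v)\|_{H_m^{-1}},$$

$$z_m=\sqrt{\log\frac T{\delta n_m}},\qquad \varepsilon_m=z_m(b_m+\mu\chi a_m).$$

With $\hat f_m=\hat q_m-\mu(\hat p_m-\theta)_+$, keep the doses

$$\mathcal A_m=\Big\{v\in\mathcal A_{m-1}:\ \hat f_m(v)\ge\max_{\mathcal A_{m-1}}\hat f_m-2\varepsilon_m\Big\}.\tag{3}$$

Choose $v^1,v^2\in\mathcal A_m$ so that every $\tilde W(v)$, $v\in\mathcal A_m$, is a combination of $\tilde W(v^1),\tilde W(v^2)$ with coefficients in $[-1,1]$. Choose $v^3,v^4,v^5$ likewise for $\tilde V$. At a fixed context these vectors span at most two and three dimensions, respectively. A basis of maximal volume therefore works by Cramer's rule, with repetitions if needed and ties broken by a fixed rule.

At a steep context with $\bar p$ increasing, let $D_m(v)$ be the largest dose not exceeding

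$$v-\big(\hat p_m(v)+\chi z_ma_m-\theta\big)_+/\hat s,\tag{4}$$

or $0$ if there is none. If $\bar p$ is decreasing, reverse the dose axis in this rule. At other contexts let $D_m(v)=v$.

---

**Algorithm 1:** Elimination with retreat

**input:** $T,\lambda,\theta,s_0,\delta$, the noise levels and the constants in A1–A4

1. Draw $\tau$ doses from $\nu$ and compute $\bar\beta,\bar\gamma$.
2. At the start of epoch $m$, compute $\hat p_m,\hat q_m,G_m,H_m$ by (2).
3. In each round $t$ of epoch $m$:
   - observe $X_t$ and compute $\mathcal A_1,\dots,\mathcal A_m$ at $X_t$ by (3);
   - draw $i$ uniformly from $\{1,\dots,5\}$ and play $U_t=D_m(v^i)$.

---

Two lemmas describe the estimates. Let $\mathcal E_0$ be the event $\|\bar\beta-\beta\|,\|\bar\gamma-\gamma\|\le\eta$.

**Lemma 1.** *We have $\mathbb P(\mathcal E_0^c)\le\delta/((1+\lambda)T^2)$. On $\mathcal E_0$, at every context:*

*(a) $\tilde W$ and $\tilde V$ have norm at most $M$ and are $4M^2$-Lipschitz in $u$.*

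*(b) If the context is harmless, no dose is penalized. If it is steep, then $\partial_up$ has the sign of $\partial_u\bar p$, and $|\partial_up|\ge\hat s$, $|\partial_uq|\le\hat L$, $\chi^2\le\ell$.*

*(c) $\mu\chi+J/r\le C\lambda_{\rm eff}$.*

**Lemma 2.** *Fix $x$ and $m$. Let $\mathcal G_m$ be generated by all data preceding epoch $m$ except the responses in epoch $m-1$. On $\mathcal E_0$, for every $z\ge1$,*

$$\mathbb E\Big[\Big(\max_{\mathcal A_{m-1}}|\hat p_m-p|-za_m\Big)_+\,\Big|\,\mathcal G_m\Big]\le a_me^{-z^2}.$$

*The same holds for $\hat q_m,q,b_m$. For $m=1$, $\mathcal G_1$ is generated by the initialization.*

**Theorem 1.** *Assume A1–A4. For every dose set, $\lambda>0$, $s_0\in(0,1]$ and $\delta\in(0,1/3]$, Algorithm 1 satisfies, with probability at least $1-3\delta$,*

$$R_T\le\underbrace{2(1+\lambda)\tau}_{\rm(I)}+\underbrace{C\sigma_z\sqrt{d_2T\log(1/\delta)}}_{\rm(II)}+\underbrace{C\Lambda\sigma_y\sqrt{d_1T\log(1/\delta)}}_{\rm(III)}.$$

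*Moreover, $\mathbb ER_T\le\Delta_0\tau+1+{\rm(II)}+{\rm(III)}$, where $\Delta_0\le1+\lambda$ is the expected regret of one initialization round. If the doses in the support of $\nu$ are never penalized, then $\Delta_0\le1$.*

Compared with Theorem 1 of [MBHC], the leading terms lose the factor $\sqrt{\log T}$ and the ratios of largest to smallest link derivative. The penalty $\lambda$ is replaced by $\Lambda$.

*Sketch of proof.* At a steep context, a dose that is nearly optimal for $f_\mu$ has little excess harm, so its retreat is short. A short retreat loses little reward and still gives information about the dose that was not played. Inflating the harm width by $\chi$ reduces the expected overshoot by a factor $\mu/\lambda$, which cancels the full penalty. Appendix A gives the details.

For the lower bound, take logistic links, conditionally independent Bernoulli responses, $\theta=1/2$ and $K\ge3$ equally spaced doses. Fix slopes $s_1,\dots,s_k\in(0,1/6]$ and positive probabilities $\pi_1,\dots,\pi_k$ summing to one, with $k\le(d_1+1)/2$. Let $\mathcal M$ consist of the instances such that:

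- the feature dimensions are at most $d_1,d_2$, both indices lie in $[-1,1]$ for $u\in[0,1]$, and $L(x)=1$;
- A3 and A4 hold with uniform $\nu$ and $\phi=c_0\min_i\pi_i/d$, for a sufficiently small absolute constant $c_0$;
- the contexts split into groups of probabilities $\pi_i$, with $s(x)\ge s_i$ on group $i$.

For $K\ge4$, define $\mathcal M'$ in the same way, but let $\nu$ be uniform on $\mathcal U\cap[0,5/6]$ and require that these doses are never penalized. Put

$$\lambda_i=\min\Big\{\lambda,\frac{\sqrt{\log(e+\lambda s_i)}}{s_i}\Big\},\qquad\Lambda_0^2=\sum_i\pi_i\lambda_i^2,$$

$$R^*=\sqrt{d_2T}+\Lambda_0\sqrt{d_1T}+\min\{\lambda\sqrt{d_1T},\,T/K\}.$$

**Theorem 2.** *Suppose $T\ge d_2$ and $T\ge d_1\log(e+\lambda)/(\pi_is_i^2)$ for all $i$. Every policy has worst-case expected regret at least $cR^*$ on $\mathcal M$, and also on $\mathcal M'$.*

*Sketch of proof.* We hide in each context whether the highest doses are slightly unsafe. A learner must either avoid them when they are safe or sometimes use them when they are not. Appendix B balances these two costs and allocates the $d_1$ dimensions among the groups.

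**Corollary 1.** *Under the conditions of Theorem 2, compute $\tau$ with $s_0=\min_is_i$ and $\delta=1/3$. The minimax expected regret is $\Theta(R^*)$ on $\mathcal M$ if $T\ge(1+\lambda)^2\tau^2$, and on $\mathcal M'$ if $T\ge\tau^2$.*

*Proof.* On both classes $\sigma_y=\sigma_z=1/2$, and $\kappa,M$ are absolute constants. Also $\Lambda\le\Lambda_0+\min\{\lambda,\rho/r\}$ and $\Delta_0\tau\le\sqrt T$. Apply Theorems 1 and 2. ∎

The case $k=1$ is (1). On $\mathcal M'$ the horizon conditions involve $\lambda$ only through its logarithm, so $\lambda$ may be any power of $T$.

## 5 Examples

**1) Three regimes:** Let the slope be a constant, $d_1=d_2$ and $\lambda\ge2$. Then (1) gives:

| Number of doses | Order of the minimax regret |
|---|---|
| $K\le\sqrt{T/d}\,/\lambda$ | $\lambda\sqrt{dT}$ |
| $\sqrt{T/d}\,/\lambda\le K\le\sqrt{T/(d\log\lambda)}$ | $T/K$ |
| $K\ge\sqrt{T/(d\log\lambda)}$ | $\sqrt{dT\log\lambda}$ |

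**2) Mixed populations:** Let $L(x)=1$ and $\rho\le r$. Suppose a fraction $\pi$ of the contexts have nearly flat harm and the rest have slope at least a constant $s_0$. Then $\Lambda=\mathcal O(\sqrt{\log(e+\lambda)}+\lambda\sqrt\pi)$. The policy need not know $\pi$ or which contexts are flat.

**3) Comparison with $\epsilon_t$-greedy:** At $\delta=1/T$, Theorem 1 of [MBHC] asserts regret $\mathcal O(\sqrt T\log T)$ with probability $1-3/T$. Its argument needs a small estimation error at the optimal arm, but that arm may rarely be played. The assertion fails as stated.

**Proposition 1.** *Run the policy of [MBHC] with $\epsilon_t=\min\{1,C_0\log t/t\}$ and its prescribed initialization for $\delta=1/T$. For all large $T$ there is a three-arm instance satisfying A1–A4, with constants independent of $T$, on which*

$$\mathbb P\big(R_T\ge c'T/\log^2T\big)\ge c'/\log^3T.$$

*Here $c'>0$ depends only on $C_0$.*

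The proof is in Appendix C.

## 6 Conclusion

We determined the minimax cost of a harm penalty in the varying coefficient bandit model. It is governed by the dose spacing and a root mean square of the rate at which reward trades against harm. When the grid is fine and harm is not flat, the penalty enters the leading term only through $\sqrt{\log(e+\lambda)}$. The bounds match in expectation once the initialization cost is dominated. We have not optimized that cost, and adversarial contexts and nonparametric coefficients are not covered.

## Appendix A: Proof of Theorem 1

The theorem is immediate if $T\le\tau$, so assume $T>\tau$. We use two standard facts.

**(F1)** If $N\in\mathbb R^k$ is 1-sub-Gaussian, meaning $\mathbb Ee^{v^\top N}\le e^{\|v\|^2/2}$ for all $v$, then $\mathbb Ee^{\|N\|^2/4}\le2^{k/2}$. To see this, average the hypothesis over $v\sim\mathcal N(0,I/2)$.

**(F2)** Let $w_1,\dots,w_n\in\mathbb R^k$ be i.i.d., with $\|w_i\|\le R$ and second moment $\Sigma$. With probability at least $1-ke^{-\ell}$,

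$$\sum_iw_iw_i^\top+R^2\ell I\succeq n\Sigma/2.$$

Indeed, Tropp (2012, Lemma 3.4) states that independent symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum A_i)\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{A_i})$. Take $A_0=n\Sigma/(2R^2)$ and $A_i=-w_iw_i^\top/R^2$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\log\mathbb Ee^{A_i}\preceq-\Sigma/(2R^2)$ for $i\ge1$. The expected trace is thus at most $k$, and Markov's inequality gives (F2).

### A.1 Proof of Lemma 1

Let $A=\sum_{t\le\tau}W_tW_t^\top$, and let $e_t$ be the harm noise. Since $\tau\phi\ge65\ell$, (F2) gives $A\succeq\tau\phi I/4$ except with probability $2d_1e^{-\ell}$. Given such a design, (F1) gives $\|\sum W_te_t\|_{A^{-1}}\le2\sigma_y\sqrt{d+\ell}$ except with probability $e^{-\ell}$.

Suppose $\|\beta'-\beta\|=\eta$, and put $y=\|\beta'-\beta\|_A\ge\eta\sqrt{\tau\phi}/2$. By A1, the objective at $\beta'$ exceeds that at $\beta$ by at least

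$$\kappa y^2/2-2\sigma_y\sqrt{d+\ell}\,y,$$

which is positive by the choice of $\tau$. Convexity gives $\|\bar\beta-\beta\|\le\eta$. The same argument applies to $\bar\gamma$. The total failure probability is at most $(d+2)e^{-\ell}\le\delta/((1+\lambda)T^2)$.

(a) A3 at $u=1$ implies $\|W\|,\|V\|\le1$ and $\|\partial_uW\|,\|\partial_uV\|\le2$ on $[0,1]$. Hence $\|\tilde V\|\le M$ and $\|\partial_u\tilde V\|\le M(M+2\eta)+2M\le4M^2$. The same bounds hold for $\tilde W$.

(b) By A2 and the same bounds, each of $|\bar p-p|$, $|\partial_u\bar p-\partial_up|$ and $|\partial_u\bar q-\partial_uq|$ is at most $4M^2\eta\le s_0/4$. This proves the claims about harmless contexts and about derivatives. At a steep context, $\hat s\le|p(1)-p(0)|\le1$. Therefore $\mu\ge4$ and $\chi^2\le\log\lambda\le\ell$.

(c) If $\max_{\mathcal U}p\le\theta-s_0$, the context is harmless and the left side is zero. In every case the left side is at most $2\lambda$, because $t\sqrt{\log(e/t)}\le1$ on $(0,1]$.

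It remains to compare with the second entry of the minimum when $s(x)\ge s_0$. Then $\hat s\in[3s/8,5s/8]$ and $\hat L\in[L,5L/2]$, so $\hat s\ge s_0/4$ and $L/s\le2\hat L/\hat s\le14L/s$.

- At a steep context, $\mu\le14L/s$, $\chi^2\le2\log(e+\lambda s/L)$ and $J\le3L\rho$.
- At a plain context, one of the last two steepness tests fails, so $\mu=\lambda\le\max\{14L/s,\,3L\rho/r\}$.

Both cases give (c). ∎

### A.2 Proof of Lemma 2

The policy is fixed within an epoch. Given $\mathcal G_m$, the noises $e_t$ of epoch $m-1$ are therefore independent and sub-Gaussian, while $G=G_m$, $\mathcal A_{m-1}$ and $a_m$ are fixed.

On $\mathcal E_0$ we have $p_\beta=p$, and $g'(\bar\zeta)\ge\kappa$ at every arm. The continued link has slope within $M\eta$ of $g'(\bar\zeta)$. Hence, at every context and arm,

$$\hat p_m-p=(1+\alpha)\tilde W^\top(\hat\beta_m-\beta),\qquad|\alpha|\le M\eta/\kappa\le1/(2\sqrt d).\tag{5}$$

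Substituting (5) into (2) gives

$$(I+F)\,G^{1/2}(\hat\beta_m-\beta)=N+N',$$

where

$$F=\sigma_y^{-2}G^{-1/2}\Big(\sum_t\alpha_t\tilde W_t\tilde W_t^\top\Big)G^{-1/2},\quad N=\sigma_y^{-2}G^{-1/2}\sum_t\tilde W_te_t,\quad N'=\eta^{-2}G^{-1/2}(\bar\beta-\beta).$$

Here $\|F\|\le1/(2\sqrt d)$, $\|N'\|\le1$, and $N$ is 1-sub-Gaussian. Consequently,

$$\|G^{1/2}(\hat\beta_m-\beta)-N\|\le2+\|N\|/\sqrt d.$$

Let $\Pi$ project onto the span of $\{G^{-1/2}\tilde W(x,u):u\in\mathcal U\}$. This space, and its reward analogue, has dimension at most three. By (5),

$$\max_{\mathcal A_{m-1}}|\hat p_m-p|\le a_m\Gamma,\qquad\Gamma=\tfrac3{26}\big(\|\Pi N\|+\|N\|/\sqrt d+2\big).$$

We have $\Gamma^2\le(\|\Pi N\|^2+\|N\|^2/d+4)/24$. By (F1) and Jensen's inequality, both $\mathbb Ee^{\|\Pi N\|^2/12}$ and $\mathbb Ee^{\|N\|^2/(12d)}$ are at most $\sqrt2$. Cauchy–Schwarz then gives $\mathbb Ee^{\Gamma^2}\le e^{1/6}\sqrt2\le2$. Thus, for $z\ge1$,

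$$\mathbb E(\Gamma-z)_+\le\int_z^\infty2e^{-t^2}dt\le e^{-z^2}.$$

The reward proof is identical. ∎

### A.3 The cost of elimination and retreat

Condition on an initialization in $\mathcal E_0$, and fix $x$. Define the overshoot

$$O_m=\Big(\max_{\mathcal A_{m-1}}|\hat q_m-q|-z_mb_m\Big)_++\lambda\Big(\max_{\mathcal A_{m-1}}|\hat p_m-p|-\chi z_ma_m\Big)_+,$$

omitting the second term at harmless contexts. Let $S=\sum_mO_m$, summed over all epochs that are started.

At steep and plain contexts, $z_m\ge1$ gives $\chi^2z_m^2\ge z_m^2+\log(\lambda/\mu)$. Lemma 2 therefore gives, for every type of context,

$$\mathbb E[O_m\mid\mathcal G_m]\le e^{-z_m^2}(b_m+\mu a_m)\le\delta n_m\varepsilon_m/T.\tag{6}$$

**Lemma 3.** *For $v\in\mathcal A_m$ and $u=D_m(v)$,*

$$\hat L|v-u|\le5\varepsilon_m+3S+2J,\qquad\mathrm{gap}_\lambda(u)\le9\varepsilon_m+6S+2J.$$

*Proof.* On $\mathcal A_{m-1}$ we have $|\hat f_m-f_\mu|\le\varepsilon_m+O_m$. If (3) removes an $f_\mu$-best dose of $\mathcal A_{m-1}$, then the empirical best dose survives and is worse by at most $2O_m$. Thus the best surviving value falls by at most $2O_m$ at step $m$. Every survivor is within $4\varepsilon_m+2O_m$ of the best value in $\mathcal A_{m-1}$. Summing the earlier losses gives

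$$\mathrm{gap}_\mu(v)\le4\varepsilon_m+2S.\tag{7}$$

At harmless and plain contexts, $u=v$ and $f_\mu=f_\lambda$, so the lemma follows.

Now let the context be steep. By symmetry, assume $p$ is increasing. Put

$$\psi(w)=\big(p(w)-\max\{\theta,p(0)\}\big)_+.$$

This differs from $(p(w)-\theta)_+$ by a constant, so gaps can be computed using $q-\mu\psi$ and $q-\lambda\psi$.

Let $v^\circ$ be the largest dose at most $v-\psi(v)/\hat s$, or $0$ if there is none. Then $\psi(v^\circ)=0$ and $v-v^\circ\le\psi(v)/\hat s+\rho$. Since $\hat L/\hat s=\mu/2$, comparing $v$ with $v^\circ$ yields

$$\mathrm{gap}_\mu(v)\ge\mu\psi(v)-\hat L(v-v^\circ)\ge\mu\psi(v)/2-J.\tag{8}$$

Next, $\min\{v,(p(v)-\theta)_+/\hat s\}\le\psi(v)/\hat s$. This is clear if $p(0)\le\theta$, and otherwise it follows from $\psi(v)=p(v)-p(0)\ge\hat sv$. Also $|\hat p_m(v)-p(v)|\le\chi z_ma_m+O_m/\lambda$. Combining these with (4) and $u\ge0$ gives

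$$v-u\le\rho+\big(\psi(v)+2\chi z_ma_m+O_m/\lambda\big)/\hat s.$$

Multiply by $\hat L$ and use (8):

$$\hat L(v-u)\le2J+\mathrm{gap}_\mu(v)+\varepsilon_m+O_m/2.$$

With (7), this proves the first claim.

If $u=0$, then $\psi(u)=0$. Otherwise (4) gives

$$p(u)\le p(v)-\big(\hat p_m(v)+\chi z_ma_m-\theta\big)\le\theta+O_m/\lambda.$$

In both cases $\lambda\psi(u)\le O_m$. Since $\psi\ge0$ and $\mu\le\lambda$,

$$\mathrm{gap}_\lambda(u)\le\max_{\mathcal U}(q-\mu\psi)-q(u)+O_m\le\mathrm{gap}_\mu(v)+\hat L(v-u)+O_m.$$

The second claim follows. ∎

### A.4 Summing over epochs

**Widths at the played doses.** Let $u^i=D_m(v^i)$, and define

$$a^0_{m+1}=13\sum_{i=1}^2\|\tilde W(u^i)\|_{G_{m+1}^{-1}},\qquad b^0_{m+1}=13\sum_{i=3}^5\|\tilde V(u^i)\|_{H_{m+1}^{-1}}.$$

Set $a_1^0=a_1$, $b_1^0=b_1$ and $\varepsilon_m^0=z_m(b_m^0+\mu\chi a_m^0)$.

Both inverse matrices are at most $\eta^2I$, and $\chi z_{m+1}\le\ell$. The choice of the $v^i$ and Lemma 1(a) give

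$$\varepsilon_{m+1}\le\varepsilon^0_{m+1}+4M^2\eta\ell\,(39+26\mu)\max_i|v^i-u^i|.$$

The last term vanishes unless the context is steep. There, $39+26\mu\le228\hat L/s_0$ and $4M^2\eta\ell\le s_0/10^4$. Lemma 3 now gives

$$\varepsilon_{m+1}\le\varepsilon_{m+1}^0+\tfrac1{40}(5\varepsilon_m+3S+2J).$$

Let $Q=\sum_mn_m\varepsilon_m$ and $Q^0=\sum_mn_m\varepsilon_m^0$. Multiply by $n_{m+1}=2n_m$, sum, and use $\sum_m n_m\le2T$. Moving $Q/4$ to the left yields

$$Q\le2Q^0+TJ+TS/5.\tag{9}$$

The widths are bounded, and (6) gives $T\,\mathbb ES\le\delta\,\mathbb EQ<\infty$. Substituting (9) and rearranging,

$$T\,\mathbb ES\le3\delta\,\mathbb E(Q^0+TJ).\tag{10}$$

**Averaging over contexts.** Write $\langle\cdot\rangle$ for integration in $x$ against the context distribution, with the data fixed. Put

$$\mathcal B=(\sigma_z\sqrt{d_2}+\Lambda\sigma_y\sqrt{d_1})\sqrt{T\log(1/\delta)}.$$

Given the earlier history, the vectors $\tilde W_t$ in epoch $m$ are i.i.d. with second moment $\Sigma_m=\frac15\sum_{i=1}^5\langle\tilde W(u^i)\tilde W(u^i)^\top\rangle$. Let $\mathcal E_1$ be the event that $G_{m+1}\succeq n_m\Sigma_m/(2\sigma_y^2)$ and its reward analogue hold for all completed epochs. Since $\eta^{-2}\ge M^2\ell/\min(\sigma_y,\sigma_z)^2$, (F2) gives $\mathbb P(\mathcal E_1^c)\le Tde^{-\ell}\le\delta/T$.

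We have $\langle(a_{m+1}^0)^2\rangle\le1690\operatorname{tr}(G_{m+1}^{-1}\Sigma_m)$, and similarly for rewards. Hence, on $\mathcal E_1$,

$$\langle(a_m^0)^2\rangle\le C\sigma_y^2d_1/n_m,\qquad\langle(b_m^0)^2\rangle\le C\sigma_z^2d_2/n_m.\tag{11}$$

Because $M\eta\le\min(\sigma_y,\sigma_z)$, we always have $a_m^0\le26\sigma_y$ and $b_m^0\le39\sigma_z$. This covers $m=1$. It also shows that (11) holds off $\mathcal E_1$ with an extra factor $T$.

By Lemma 1(c), $\langle(\mu\chi)^2\rangle^{1/2}\le C\Lambda$ and $T\langle J\rangle\le CTr\Lambda\le C\mathcal B$. Moreover,

$$z_m\sqrt{n_m}\le\sqrt{2\log(1/\delta)}\,(Tn_m)^{1/4},$$

so $\sum_mz_m\sqrt{n_m}\le C\sqrt{T\log(1/\delta)}$. Cauchy–Schwarz and (11) now bound $\langle Q^0+TJ\rangle$ by $C\mathcal B$ on $\mathcal E_1$, and by $C\sqrt T\mathcal B$ always. Integrating (10), we obtain

$$\mathbb E\langle Q^0+TJ\rangle\le C\mathcal B,\qquad\mathbb E\langle TS\rangle\le C\delta\mathcal B.\tag{12}$$

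**Conclusion.** Let $\bar R$ be the sum, over $t>\tau$, of the expected regret of round $t$ given the previous rounds. Lemma 3 and (9) give

$$\bar R\le\langle9Q+6TS+2TJ\rangle\le18\langle Q^0+TJ+TS\rangle.$$

Thus $\mathbb E\bar R\le C\mathcal B$ for every initialization in $\mathcal E_0$. The initialization costs $\Delta_0\tau$ in expectation, and $\mathcal E_0^c$ contributes at most one. This proves the expectation bound.

By (12) and Markov's inequality, $\langle TS\rangle\le C\mathcal B$ except with probability $\delta$. For any $w\in[0,1]$ we have $\mathbb Ee^w\le e^{2\mathbb Ew}$. Applying this conditionally to each round's regret divided by $1+\lambda$ shows that, except with probability $\delta$,

$$R_T\le(1+\lambda)\tau+2\bar R+(1+\lambda)\log(1/\delta).$$

Finally, $\log(1/\delta)\le\tau$, and the failure probabilities sum to at most $\delta/T^2+\delta/T+2\delta\le3\delta$. ∎

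## Appendix B: Proof of Theorem 2

The logistic derivative lies in $[1/6,1/4]$ on $[-1,1]$. Two Bernoulli laws whose logits differ by at most $\epsilon$ have Kullback–Leibler divergence at most $\epsilon^2/8$.

**A testing bound.** We use Assouad's method with unequal losses. Partition the contexts into cells and give each cell $j$ an independent uniform bit $\omega_j$. Suppose cell $j$ has probability $w$, and its bit changes one index by at most $\epsilon$, on that cell only. Split the doses into low and high. Suppose low doses have regret at least $A_0$ when $\omega_j=0$, and high doses have regret at least $A_1$ when $\omega_j=1$. Put $z^2=Tw\epsilon^2$.

Fix the other bits and a round $t$. Let $P_0,P_1$ be the probabilities of a high dose, given that $X_t$ lies in cell $j$, under the two values of $\omega_j$. The two laws of the history have divergence at most $z^2/8$, and $X_t$ is independent of that history. If $P_0\ge1/2$, data processing gives

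$$z^2/8\ge\tfrac12\log(1/P_1)-\log2,$$

so $P_1\ge e^{-z^2}/4$. Otherwise $1-P_0>1/2$. Averaging over the bits and summing over rounds, the cell contributes expected regret at least

$$\tfrac18Tw\min\{A_0,\,A_1e^{-z^2}\}.\tag{13}$$

**Reward term.** Use $d_2$ equally likely cells, independent of the group. Take

$$\zeta=u-1,\qquad\xi=(\tfrac12-\omega_j)\epsilon u,\qquad\epsilon=\sqrt{d_2/T}.$$

These are realized by $\Phi=1/\sqrt2$ and $\Psi=\mathbf e_j/\sqrt3$, where $\mathbf e_j$ is a coordinate vector. No dose is penalized. Call $u$ high if $u>1/2$. Then we may take $A_0=A_1=\epsilon/24$ and $z=1$, so (13) sums to at least $c\sqrt{d_2T}$.

**Harm terms.** Let $w_i=\frac12\pi_i(1+\lambda_i^2/\Lambda_0^2)$, so that $\sum_iw_i=1$. Split group $i$ into $m_i=1+\lfloor(d_1-k)w_i\rfloor$ equally likely cells. Then $\sum_im_i\le d_1$ and

$$m_i\ge w_i\max\{1,(d_1-1)/2\}\ge d_1w_i/3.\tag{14}$$

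For numbers $z_i\in[1,\sqrt{\log(e+\lambda)}]$ chosen below, set

$$\epsilon_i=z_i\sqrt{\frac{m_i}{T\pi_i}},\qquad t_i=\frac{\epsilon_i}{6s_i},\qquad\alpha_i=\min\Big\{1,\frac{\lambda\epsilon_i}{6(t_i+\rho)}\Big\}.$$

The condition on $T$ ensures $\epsilon_i\le s_i$ and $t_i\le1/6$. On cell $j$ of group $i$, take

$$\zeta=6s_i(u-1)+\omega_j\epsilon_i,\qquad\xi=\alpha_iu.$$

These are realized by $\Phi=\mathbf e_j/\sqrt2$ and the scalar feature $\Psi=\alpha_i/(\sqrt3\max_l\alpha_l)$. Call $u$ high if $u>1-t_i/2$.

- If $\omega_j=0$, no dose is penalized. A low dose is at least $\max\{t_i/2,\rho\}\ge(t_i+\rho)/3$ below dose $1$. We may take $A_0=\alpha_i(t_i+\rho)/18$.
- If $\omega_j=1$, a high dose pays a penalty of at least $\lambda\epsilon_i/12$. There is an unpenalized dose in $[1-t_i-\rho,1-t_i]$, whose reward is smaller by at most $\alpha_i(t_i+\rho)/4\le\lambda\epsilon_i/24$. We may take $A_1=\lambda\epsilon_i/24$.

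By (13), the average regret is at least

$$cT\sum_i\pi_i\min\big\{\epsilon_i/s_i+\rho,\ \lambda\epsilon_ie^{-z_i^2}\big\}.\tag{15}$$

First choose $z_i=1$. By (14), $\epsilon_i\ge\sqrt{d_1/(6T)}$, so (15) is at least $c\min\{T/K,\lambda\sqrt{d_1T}\}$.

Next choose $z_i^2=\log(e+\lambda s_i)$. Then

$$\min\{z_i/s_i,\ \lambda z_ie^{-z_i^2}\}=\frac{\lambda z_i}{e+\lambda s_i}\ge\frac{\lambda_i}{2e}.$$

By (14), $m_i\ge d_1\pi_i\lambda_i^2/(6\Lambda_0^2)$. So, up to an absolute constant, (15) is at least

$$\sum_i\lambda_i\sqrt{T\pi_im_i}\ \ge\ \Lambda_0\sqrt{d_1T/6}.$$

**Membership.** In all these instances, A3 holds, the indices lie in $[-1,1]$, $L(x)=1$, and $s(x)\ge s_i$ on group $i$. No dose in $[0,5/6]$ is penalized.

For either choice of $\nu$, the moment matrix of $(1,u,u^2)$ is positive definite for each admissible $K$ and has a positive definite limit as $K\to\infty$. Its eigenvalues are therefore bounded below by an absolute constant. The second moments of $\Phi$ and $\Psi$ are at least $\min_i\pi_i/(3d)$ times the identity. Taking Kronecker products verifies A4.

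The largest of the three lower bounds is at least $cR^*$. ∎

## Appendix C: Proof of Proposition 1

Take doses $0,\frac12,1$, identity links, constant features, $\lambda=1$, $\theta=1/2$ and harm identically zero. The estimated penalty is always zero. The quadratic reward model is saturated, so its fitted values are the three sample means.

The prescribed initialization has length $\tau_0=\mathcal O(\log T)$. Let

$$n=\Big\lceil\tau_0+2\sum_{t\le T}\epsilon_t\Big\rceil=\mathcal O(\log^2T),\qquad\Delta=\frac1{32n}.$$

Give the arms mean rewards $\frac12+\Delta$, $\frac12$ and $\frac18$, with i.i.d. noises $e$ uniform on $\{\pm\frac18\}$. Generate each arm's noise sequence and the exploration coins in advance. The following events are independent.

1. The first $n$ partial sums of arm 1's noise are negative. This has probability at least $c/\sqrt n$, by the reflection principle for simple random walk.
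2. Every running average of arm 2's noise is at least $-\Delta$. The averages of $\frac18-e$ form a nonnegative reverse martingale. Doob's inequality gives probability at least $1-\frac{1/8}{1/8+\Delta}\ge4\Delta$.
3. There are at most $2\sum_t\epsilon_t$ exploration rounds. This has probability at least $1/2$, by Markov's inequality.

On their intersection, arm 2's sample mean is always at least $\frac12-\Delta$. While arm 1 has at most $n$ observations, its sample mean is at most $\frac12+\Delta-\frac1{8n}=\frac12-3\Delta$. By induction, arm 1 is never the greedy choice and is played at most $n$ times. Hence $R_T\ge\Delta(T-n)$ with probability at least $cn^{-3/2}$. ∎
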